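# Doubly Linearized Bandits with Persistent Latent States: Minimax Regret for Rich Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a hidden Markov chain drives the contexts and rewards of a bandit, expected rewards are linear in the belief over the hidden state. We study the cost of learning this belief. There are $K$ arms with bounded rewards, and the emission distributions lie in a known class of size $e^D$. The chain is stationary and mixing, has no rare states, and has an invertible transition matrix. No rank, separation or identifiability condition is placed on the emissions. Against the policy that knows the model and filters the contexts, we obtain regret

$$\tilde O\big(\sqrt{(D+K^2)T}+(KD)^{1/5}T^{3/5}\big),$$

where the hidden factor is polynomial in $\log T$, the number of states and the regularity parameters of the chain. The algorithm learns context features from correlations between contexts and arm features from correlations between rewards. It pays only for the product of the two errors. For $K^2\le D\le T$ and a fixed bound of at least five on the number of states, we show that the minimax regret over worst-case emission classes is

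$$\tilde\Theta\big(\sqrt{DT}+\min\{(KD)^{1/5}T^{3/5},\sqrt{KDT}\}\big).$$

We also show that linear decision rules on low-dimensional features learned from contexts alone have worst-case regret $\Omega(D^{1/4}T^{3/4})$, even with two arms. Our results are statistical: the algorithm is not computationally efficient.

## 1 INTRODUCTION

In many sequential decision problems, a complicated observation carries information about a simple hidden condition that persists over time. For example:

- A maintenance system chooses an intervention from vibration spectra, while the wear of the machine is hidden.
- A clinical assistant chooses a treatment from images, while the stage of a disease drifts.
- A network controller chooses a route from traffic traces, while congestion regimes come and go.

Nelson et al. [2022] model such problems with a hidden Markov model (HMM). They fit the HMM to the contexts and pass its beliefs to a linear bandit algorithm. Their regret analysis assumes that the HMM is known, so it leaves open what the reduction achieves when the beliefs must be learned.

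A rate of $\sqrt T$ would not by itself answer this question. If the context model has complexity $D\ge K$, a generic expert algorithm already has regret about $\sqrt{KDT}$. The attraction of the latent structure is that it might remove the product $KD$, so that the context model is learned once and shared by all arms. The obstacle is that two states can look almost alike in the contexts and still call for different arms. A difference of size $\alpha$ between their emissions changes correlations between contexts by only $\alpha^2$, but it can change expected rewards by $\alpha$.

Our approach uses the persistence of the state twice. Correlations between contexts locate the span of the emissions, with some error $\alpha$. Correlations between rewards locate the linear relations among the arms, with some error $\beta$. Each error decays only as the fourth root of the sample size. However, the two descriptions can be combined so that the unexplained reward has size $\alpha\beta$.

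**Contributions.** We work with stationary, mixing chains that have invertible transitions and no rare states (Section 3).

(i) We learn both descriptions without any conditioning assumption on the emissions or rewards (Theorem 1).

(ii) We combine them in an algorithm with regret $\tilde O(\sqrt{(D+K^2)T}+(KD)^{1/5}T^{3/5})$ (Theorem 2).

(iii) We prove a lower bound on a five-state chain (Theorem 3). For $K^2\le D\le T$ and worst-case emission classes, this determines the minimax regret up to logarithmic factors:

| Horizon | Minimax regret |
|---|---|
| $D\le T\le D^3/K^2$ | $\sqrt{DT}$ |
| $D^3/K^2\le T\le K^3D^3$ | $(KD)^{1/5}T^{3/5}$ |
| $T\ge K^3D^3$ | $\sqrt{KDT}$ |

With independent latent states, the worst-case regret is instead $\Omega(\min\{T,\sqrt{KDT}\})$ throughout.

(iv) We show that linear rules on low-dimensional features learned from contexts alone cannot attain these rates (Theorem 4).

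## 2 RELATED WORK

**Bandits with Latent Dynamics.** We use the model and benchmark of Nelson et al. [2022]. The closest later work is Li and Stoltz [2026], who account for estimation of the HMM. We compare with their bounds in Section 5.3. Azizzadenesheli et al. [2016] and Zhou et al. [2021] study other benchmarks, using spectral estimators under rank conditions.

**Representation Learning.** Tirinzoni et al. [2023] show that choosing among $e^D$ feature maps can cost $\sqrt{KDT}$ in a linear contextual bandit. Our results identify the horizons at which persistence of a latent state avoids this cost. Learning linear features from two views of a hidden variable is familiar from contrastive learning [Tosh et al., 2021].

**Low-Rank Bandits.** Lee et al. [2023] and Jedra et al. [2024] study low-rank rewards with finitely many independent contexts. Jedra et al., building on Jun et al. [2019], estimate two subspaces and obtain a remainder controlled by the product of their errors. This idea also underlies doubly robust estimation [Chernozhukov et al., 2018], and we borrow it. Our subspaces come from temporal correlations and require no lower bound on singular values of the emissions or rewards.

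**Learning HMMs.** Spectral guarantees [Hsu et al., 2012] deteriorate as the emissions approach linear dependence. Abraham et al. [2023] quantify the difficulty of estimating two-state HMMs near independence, where the signal is quadratic in the separation of the emissions. The same effect produces our fourth roots.

## 3 PROBLEM SETTING

We describe the model (Section 3.1), the conditions on its dynamics (Section 3.2), and the reduction behind our algorithm (Section 3.3).

### 3.1 LATENT BANDITS WITH UNKNOWN EMISSIONS

A Markov chain $z_t\in[Z]$ has row-stochastic transition matrix $\Phi$ and starts from its stationary distribution $\rho$. In round $t$ the learner sees $x_t\sim e_{z_t}$, chooses $a_t\in[K]$, and receives $r_t\in[0,1]$ with mean $\mu_a(z_t)$ when $a_t=a$. Given the states, all contexts and potential rewards are independent. Actions do not affect the chain.

The emissions $e_z$ belong to a known set $\mathcal Q$ of densities on a $\sigma$-finite measure space, with $|\mathcal Q|\le e^D$ and $D\ge1$. The emissions, $\Phi$ and the vectors $\mu_a$ are unknown. With $p_t^\star=\mathbb P(z_t=\cdot\mid x_{1:t})$, the regret is

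$$\mathcal R(T)=\sum_{t\le T}\mathbb E\big[\max_a p_t^\star\cdot\mu_a-r_t\big].$$

An infinite class can be replaced by a $T^{-2}$-cover in $L^1$. By coupling, this changes the regret by at most one. For instance, Gaussians with identity covariance and means in the unit ball of $\mathbb R^d$ have $D=O(d\log T)$.

### 3.2 PERSISTENT DYNAMICS

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\rho)$. We assume that for known positive constants $\gamma,\rho_0,\lambda$:

- **(A1) Mixing.** $\sum_y\min(\Phi_{zy},\Phi_{z'y})\ge\gamma$ for all $z,z'$.
- **(A2) No rare states.** $\rho(z)\ge\rho_0$ for all $z$.
- **(A3) Persistence.** $\max_{1\le k\le Z}|\langle g,\Phi^kg\rangle|\ge\lambda\|g\|^2$ for all $g\in\mathbb R^Z$.

The quantity in (A1) is the minimal mixing rate used by Nelson et al. Condition (A3) is a quantitative form of invertibility.

**Lemma 1.** *Under (A2), condition (A3) holds for some $\lambda>0$ if and only if $\Phi$ is invertible. One may take $\lambda=2^{-Z}|\det\Phi|$. If every diagonal entry is at least $s>1/2$, one may take $\lambda=2s-1$.*

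*Proof.* A nonzero vector with $\Phi g=0$ violates (A3). Conversely, Cayley–Hamilton gives $\sum_{k=0}^Za_k\Phi^k=0$ with $|a_0|=|\det\Phi|$. The eigenvalues lie in the unit disc, so $\sum_k|a_k|\le2^Z$. Applying this identity to $g$ and pairing with $g$ gives the first value of $\lambda$. For the second, write $\Phi=sI+(1-s)\Psi$, where $\Psi$ is stochastic and preserves $\rho$. Then $\Psi$ is a contraction on $L^2(\rho)$, so $\langle g,\Phi g\rangle\ge(2s-1)\|g\|^2$. ∎

We take $T\ge3$. We write $a\lesssim b$ when $a\le Cb$ and $C$ is bounded by a fixed polynomial in $Z,1/\gamma,1/\rho_0,1/\lambda$ and $\log T$. It is enough to know an upper bound $Z$ on the number of states. In that case, pad the model with unreachable states of zero reward and impose (A1)–(A3) on the original states.

### 3.3 REDUCTION BY TWO LINEARIZATIONS

Suppose that we know *landmark* arms $b_1,b_2,\dots$ and vectors $c_a$ such that

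$$\mu_a=\sum_i c_{a,i}\,\mu_{b_i}+h_a. \tag{1}$$

**Lemma 2.** *If $w\in\mathbb R^K$ satisfies $\sum_aw_ac_a=0$, then for any beliefs $p,p'$,*

$$\Big|(p-p')\cdot\sum_aw_a\mu_a\Big|\le\|w\|_1\,\|p-p'\|_1\,\max_a\|h_a\|_\infty .$$

*Proof.* By (1), $\sum_aw_a\mu_a=\sum_aw_ah_a$. Apply Hölder's inequality. ∎

A rough belief therefore predicts such a *contrast* between arms accurately. The full class $\mathcal Q$ is needed only for a few arms whose features span the others.

## 4 DOUBLY LINEARIZED ELIMINATION

Set $\tau=Z+\lceil\gamma^{-1}\log(ZT^4)\rceil$ and $m=\lceil4Z\log_2T\rceil$. For a window $u_t=x_{t-\tau+1:t}$, define

$$p(u)=\mathbb P(z_t=\cdot\mid u_t=u),\qquad f(u,a)=p(u)\cdot\mu_a.$$

The symbols $\mathbb P_u$ and $\mathbb E_u$ refer to an independent stationary window.

Time is divided into *blocks* of $2\tau$ rounds, and only the second half of each block is used for estimation. Given the past, that half starts within total variation $T^{-4}$ of $\rho$. The recorded data are therefore within total variation $T^{-3}$ of the *ideal model*, in which each second half starts afresh from $\rho$.

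Let $\Theta$ consist of all $Z$-state HMMs with emissions in $\mathcal Q$ whose initial and transition probabilities are multiples of $1/(ZT)$. For $\omega\in\Theta$, let $P_\omega$ be its window density and $p_\omega(u)$ its belief, defined arbitrarily where $P_\omega(u)=0$. Let $\mathcal U$ consist of all tables $(\mu'_a(z))$ with entries in $\{0,1/T,\dots,1\}$. Then $\log|\Theta|\lesssim D$ and $\log|\mathcal U|\lesssim K$.

**Arm Features.** Play $a$, and play $b$ after $k$ further rounds. The product of the rewards has mean $\langle\mu_a,\Phi^k\mu_b\rangle$. Given $\beta\in[1/T,1]$, put $\xi=\beta^2/(4m)$. Each such quantity is estimated, when needed, by averaging over $\lceil\xi^{-2}\log(4KZ(m+1)T^3)\rceil$ blocks.

Start with no landmarks and process each arm $a$ in turn.

1. For $1\le k\le Z$, estimate these quantities for $a$ paired with itself and, in both orders, with every current landmark.
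2. Look for a vector $c$, supported on current landmarks and with $\|c\|_2\le1$, that passes the following test. For $g=\mu_a-\sum_ic_i\mu_{b_i}$, the plug-in estimates of $\langle g,\Phi^kg\rangle$, $1\le k\le Z$, all have absolute value at most $2\beta^2$.
3. If one exists, set $c_a=c$. Otherwise make $a$ the next landmark and let $c_a$ be the corresponding unit vector.

If an $(m+1)$-th landmark would be needed, set $c_a=0$ instead. Thus $c_a\in\mathbb R^m$.

**Context Shortlist.** From $n$ windows, compute the minimum distance estimate $\hat\omega\in\Theta$ [Devroye and Lugosi, 2001]. Let $V\subset L^1$ be the span of its emissions. Take a $1/T$-net of $\{v\in V:\|v\|_1\le2\}$ with at most $(5T)^Z$ points, and replace each point by a nearest member of $\mathcal Q$. Let $\Omega\subset\Theta$ contain the models that use only these members.

**Anchors and Contrasts.** Suppose that each window has a nonempty set $\mathcal A(u)$ of surviving arms. Choose *anchors* $s_1(u),\dots,s_m(u)\in\mathcal A(u)$ such that

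$$c_a=\sum_i\kappa_i(u,a)\,c_{s_i(u)},\qquad|\kappa_i(u,a)|\le1,\qquad a\in\mathcal A(u).$$

A maximum-volume basis of the span has this property by Cramer's rule [Awerbuch and Kleinberg, 2008]. Pad it with repeated arms and zero coefficients. Define

$$F_1(u,i)=f(u,s_i(u)),\qquad F_2(u,a)=f(u,a)-\sum_i\kappa_i(u,a)F_1(u,i),$$

with $F_2(u,a)=0$ for $a\notin\mathcal A(u)$.

Samples are taken in the last round of a block. To sample $F_1$, play a uniformly chosen anchor and record its reward. To sample $F_2$, draw $a\in[K]$ and $i\in\{0,\dots,m\}$ uniformly.

- If $a\notin\mathcal A(u)$, play $s_1(u)$ and record $0$.
- Otherwise, if $i=0$, play $a$ and record $(m+1)r_t$.
- Otherwise, play $s_i(u)$ and record $-(m+1)\kappa_i(u,a)r_t$.

The record has conditional mean $F_2(u,a)$.

Candidate functions are obtained by replacing $f(u,a)$ with $p_\omega(u)\cdot\mu'_a$. We use $(\omega,\mu')\in\Theta\times\mathcal U$ for $F_1$, but only $(\omega,\mu')\in\Omega\times\mathcal U$ for $F_2$. The tournament of Lemma B.2, with tolerance $\Delta/(m+1)$, selects $\hat F_1$ and $\hat F_2$. The *estimate at resolution $\Delta$* is

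$$\hat f(u,a)=\hat F_2(u,a)+\sum_i\kappa_i(u,a)\hat F_1(u,i).$$

> **Algorithm 1: Doubly Linearized Elimination**
>
> Set $H=D+K^2$ and $\beta=K^{1/5}D^{-1/20}T^{-3/20}$. If $H>T$, play arbitrarily.
>
> Otherwise compute the arm features, then play one arbitrary block.
>
> **For** epochs of $n=2,4,8,\dots$ blocks:
>
> 1. Compute $\Omega$ from the preceding $n/2$ windows. Reset $\mathcal A_1(u)=[K]$.
> 2. **For** phases $j=1,2,\dots$, until the epoch ends:
>    - Set $\Delta_j=2^{-j}$ and $n_j=\lceil\sqrt{Hn}/\Delta_j\rceil$.
>    - Collect $n_j$ samples of each of $F_1,F_2$ for the sets $\mathcal A_j$. In all other rounds, play the first arm in $\mathcal A_j(u_t)$.
>    - Form the estimate $\hat f_j$ at resolution $\Delta_j$.
>    - Let $\mathcal A_{j+1}(u)$ contain the arms of $\mathcal A_j(u)$ whose estimate is within $2\Delta_j$ of the largest in that set.

## 5 THEORETICAL ANALYSIS

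We bound the errors of the two linearizations (Section 5.1), derive the regret bound (Section 5.2), and establish lower bounds (Section 5.3).

### 5.1 FEATURE ESTIMATION ERROR

**Theorem 1.** *Assume (A1)–(A3), $K\le T$, $n\le T$ and $\beta\in[1/T,1]$. In the ideal model, each of the following holds with probability at least $1-T^{-3}$.*

*(a) The arm features use $\lesssim K/\beta^4$ blocks and satisfy (1) with $\max_a\|h_a\|_\infty\le\beta\sqrt{3/(\lambda\rho_0)}$.*

*(b) The shortlist computed from $n$ windows has $\log|\Omega|\lesssim1$ and*

$$\min_{\omega\in\Omega}\mathbb E_u\|p(u)-p_\omega(u)\|_1\lesssim(D/n)^{1/4}.$$

*Proof (Outline).* Both errors can be expressed through a function of the state whose lagged second moments are small. By (A3), the function itself is then small, at the cost of a square root. The full proof is in Appendix A. ∎

Part (b) does not say which member of $\Omega$ is accurate. Contexts alone need not determine this.

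### 5.2 REGRET BOUND

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Algorithm 1 satisfies*

$$\mathcal R(T)\lesssim\sqrt{(D+K^2)T}+(KD)^{1/5}T^{3/5}.$$

*(b) A variant that only explores returns, after $T$ rounds, a policy on windows. Its expected reward per round falls short of the benchmark by $\lesssim\sqrt{(D+K^2)/T}$.*

*Proof (Outline).* The anchors involve a class of log-size $\lesssim D+K$, but there are only $m$ of them. The contrasts involve $K$ arms, but their class has log-size $\lesssim K$. Lemma 2 bounds the approximation error of that class by a product. Successive elimination [Even-Dar et al., 2006] then gives

$$\mathcal R(T)\lesssim\frac K{\beta^4}+\sqrt{(D+K^2)T}+\beta\Big(\frac DT\Big)^{1/4}T. \tag{2}$$

Our choice of $\beta$ balances the first and last terms. The full proof is in Appendix B. ∎

**Structure of Theorem 2.** Correlations between contexts are observed for free. Correlations between rewards may require pulling an arm when it is known to be poor. This asymmetry produces the exponent $3/5$, which is absent from part (b), where exploration has no cost.

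### 5.3 LOWER BOUNDS

In the following statements, $c>0$ and $D_0$ are absolute constants.

**Theorem 3.** *Let $2\le K\le D\le T$ and $D\ge D_0$.*

*(a) There is a fixed five-state chain satisfying (A1)–(A3) with $(\gamma,\rho_0,\lambda)=(\frac18,\frac16,\frac12)$, and a class with $|\mathcal Q|\le e^D$, on which every algorithm has worst-case regret at least*

$$c\Big(\sqrt{DT}+\min\big\{(KD)^{1/5}T^{3/5},\sqrt{KDT}\big\}\Big).$$

*This holds even if the chain is known.*

*(b) With two latent states drawn independently and uniformly in each round, there is a class with $|\mathcal Q|\le e^D$ on which every algorithm has worst-case regret at least $c\min\{T,\sqrt{KDT}\}$.*

*Proof (Outline).* A hidden sign persists through each active stretch. It weakly affects an unknown parity of the context and the reward of an unknown arm. Testing an arm is free only in the first round of a stretch. The learner must therefore find the parity from contexts, pay for repeated pulls, or search for the arm and parity together. A stopped second-moment argument controls all three possibilities at once. The full proof is in Appendix C. ∎

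Define the minimax regret by taking the supremum over classes $\mathcal Q$ with $|\mathcal Q|\le e^D$, then the infimum over algorithms, then the supremum over environments with at most $Z$ states satisfying (A1)–(A3).

**Corollary 1.** *Fix $Z\ge5$, $\gamma\le\frac18$, $\rho_0\le\frac16$ and $\lambda\le\frac12$. For $K\ge2$ and $\max\{K^2,D_0\}\le D\le T$, the minimax regret is*

$$\sqrt{DT}+\min\big\{(KD)^{1/5}T^{3/5},\sqrt{KDT}\big\}$$

*up to constants and powers of $\log T$.*

*Proof.* Exp4 [Auer et al., 2002] has regret $\lesssim\sqrt{K(D+K)T}$ (Appendix B.4). Run Exp4 or Algorithm 1, whichever has the smaller bound. Theorem 3(a) gives the converse. ∎

Finally, we consider linearizing the contexts alone. Call an algorithm *context-linear of dimension $d'$* if it plays $\arg\max_a\phi_t(x_t)\cdot\theta_{t,a}$, with a fixed rule for ties, where:

- the map $\phi_t$ into $\mathbb R^{d'}$ depends only on earlier contexts and a random seed;
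- the vectors $\theta_{t,a}$ may depend on the seed and on everything observed before round $t$.

This class includes the L²TS algorithm of Nelson et al. when its beliefs are not updated with rewards, whatever method is used to fit the HMM.

**Theorem 4.** *Let $K=2$, $D_0\le D\le T$ and $d'\le cD$. On the chain and class of Theorem 3(a), every context-linear algorithm of dimension $d'$ has worst-case regret at least $cD^{1/4}T^{3/4}$.*

The proof is in Appendix C.4. For two arms, Corollary 1 gives the much smaller rate $\sqrt{DT}$.

**Related bandit literature.** Our bounds compare with earlier ones as follows.

- *Known beliefs.* Nelson et al. [2022] obtain a $\sqrt T$ bound with known HMM parameters and further problem-dependent conditions. By Theorem 4, plugging in beliefs learned from contexts cannot give this rate uniformly over emissions.
- *Estimated beliefs.* Li and Stoltz [2026] obtain $\tilde O(T^{7/8})$ for state-dependent rewards and $\tilde O(T^{3/4})$ for a simplified model. They assume that beliefs can be estimated at the parametric rate, and verify this under full-rank emissions and positive, invertible transitions. We obtain a smaller exponent without an emission condition. Their rewards may also depend directly on the context, which we do not cover.
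- *Generic methods.* For $K^2\le D\le T\le D^3/K^2$, we improve the Exp4 bound by a factor of $\sqrt K$, up to the hidden factors. By Theorem 3(b), this is impossible without a condition such as (A3).

## 6 CONCLUSION & DISCUSSION

A persistent hidden state provides information about the arms as well as the contexts. Using both sources, with Exp4 at the longest horizons, attains the minimax regret over worst-case emission classes when $K^2\le D$. Linear rules on low-dimensional features learned from contexts alone do not.

Several questions remain. We do not know whether $K^2$ can be replaced by $K$ in Theorem 2. We have not optimized the dependence on the chain parameters, and our algorithm enumerates models. The lower bound uses one chain and a class built from parities, so particular chains or emission families may admit smaller regret. Finally, our benchmark filters contexts only. Competing with policies that also filter rewards is a different problem.

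## A PROOF OF THEOREM 1

### A.1 ARM FEATURES

At most $2KZ(m+1)$ quantities are estimated, which gives the bound on the number of blocks. By Hoeffding's inequality, all estimates are accurate to $\xi$ with probability at least $1-T^{-3}$. Work on this event.

The coefficient vector $(1,-c)$ has $\ell^1$ norm at most $2\sqrt m$. Each plug-in estimate of $\langle g,\Phi^kg\rangle$ is therefore accurate to $4m\xi=\beta^2$. If arm $a$ passes the test, (A3) gives $\lambda\|h_a\|^2\le3\beta^2$, and (A2) gives the stated bound. Landmarks have $h_a=0$.

It remains to show that at most $m$ arms fail. We use the determinant argument familiar from linear bandits [Abbasi-Yadkori et al., 2011]. If $a$ fails, then $|\langle g,\Phi^kg\rangle|\le\|g\|^2$ implies

$$\Big\|\mu_a-\sum_ic_i\mu_{b_i}\Big\|>\beta\qquad\text{for all }\|c\|_2\le1. \tag{3}$$

Use orthonormal coordinates for $L^2(\rho)$. Put $\Sigma=\beta^2I+\sum_i\mu_{b_i}\mu_{b_i}^\top$ and $y=\Sigma^{-1}\mu_a$. Then

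$$\mu_a=\beta^2y+\sum_i\langle\mu_{b_i},y\rangle\mu_{b_i},\qquad \mu_a^\top\Sigma^{-1}\mu_a=\beta^2\|y\|^2+\sum_i\langle\mu_{b_i},y\rangle^2.$$

If the last quantity were at most one, $c_i=\langle\mu_{b_i},y\rangle$ would contradict (3). Hence adding $\mu_a\mu_a^\top$ more than doubles $\det\Sigma$. Since $\|\mu_a\|\le1$, the determinant grows in total by at most $(1+K/\beta^2)^Z\le T^{4Z}\le2^m$. An $(m+1)$-th failure is thus impossible. ∎

### A.2 CONTEXT SHORTLIST

We first record a perturbation bound. Suppose that the initial law and transition rows of $\omega$ are within $1/T$ of the truth in $\ell^1$, as the grid permits, and its emissions are within $\eta$ in $L^1$. Replacing one kernel at a time shows that the joint laws of the window and final state differ by at most $\tau(\eta+1/T)$ in $L^1$. If $P$ is the true window density, then

$$P\|p-p_\omega\|_1\le\|Pp-P_\omega p_\omega\|_1+|P_\omega-P|.$$

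Integrating gives

$$\mathbb E_u\|p-p_\omega\|_1\le2\tau(\eta+1/T). \tag{4}$$

The minimum distance estimate satisfies [Devroye and Lugosi, 2001, Chapter 6]

$$\delta:=\|P_{\hat\omega}-P\|_1\le3\min_\omega\|P_\omega-P\|_1+4\max_E|P_n(E)-P(E)|.$$

Here $P_n$ is the empirical law and $E$ ranges over the sets $\{P_\omega>P_{\omega'}\}$. The minimum is at most $\tau/T$. Hoeffding's inequality gives $\delta\lesssim\sqrt{D/n}$ with probability at least $1-T^{-3}$.

Let $\psi$ satisfy $|\psi|\le1$ and $\int\psi v=0$ for all $v\in V$. Put $g(z)=\int\psi e_z$. For $1\le k\le Z$, the product $\psi(x_1)\psi(x_{1+k})$ has mean zero under $P_{\hat\omega}$, by conditioning on that model's states. Under $P$ its mean is $\langle g,\Phi^kg\rangle$. Thus (A3) gives $\lambda\|g\|^2\le\delta$. By Hahn–Banach duality and (A2),

$$\operatorname{dist}_{L^1}(e_z,V)=\sup_\psi\int\psi e_z\le\sqrt{\delta/(\lambda\rho_0)}=:\eta_0.$$

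A nearest point of $V$ to $e_z$ has norm at most two, since $0\in V$. Some net point is therefore within $\eta_0+1/T$ of $e_z$. As $e_z\in\mathcal Q$, the replacement of that net point is within $2(\eta_0+1/T)$ of $e_z$. Now (4) gives the error bound. Finally, $|\Omega|\le(5T)^{Z^2}(ZT+1)^{Z(Z+1)}$. ∎

## B PROOF OF THEOREM 2

### B.1 TRUNCATING THE HISTORY

**Lemma B.1.** *For every $t$, $\mathbb E\max_ap_t^\star\cdot\mu_a\le\mathbb E_u\max_af(u,a)+1/T$.*

*Proof.* For $t\le\tau$, use stationarity and Jensen's inequality. Otherwise, compare the true filter with a filter restarted from $\rho$ at time $t-\tau$. Their expected KL divergence at that time is at most $\log Z$.

Under (A1), $\mathrm{KL}(q\Phi\|q'\Phi)\le(1-\gamma)\mathrm{KL}(q\|q')$ [Boyen and Koller, 1998]. By the chain rule, conditioning on a context does not increase the expected divergence. Pinsker's inequality now gives

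$$\mathbb E\|p_t^\star-p(u_t)\|_1\le\sqrt{2(1-\gamma)^\tau\log Z}\le1/T.\qquad∎$$

### B.2 A ROBUST TOURNAMENT

The next estimator is a thresholded version of the pairwise comparisons used in density estimation. Its approximation error is not multiplied by the number of arms.

**Lemma B.2.** *Let $(u_s,i_s,Y_s)_{s\le n}$ be i.i.d., with $i_s$ uniform on a finite set $I$ and independent of $u_s$. Suppose that $\mathbb E[Y_s\mid u_s,i_s]=F(u_s,i_s)$. Let $Y_s$ and all members of a finite class $\mathcal G$ be bounded in absolute value by $B\ge1$. Put $\zeta=\min_{G\in\mathcal G}\mathbb E_u\|G(u,\cdot)-F(u,\cdot)\|_\infty$. For each tolerance $\theta\in(0,1]$, there is an estimator $\hat G$ such that, with probability at least $1-T^{-3}$,*

$$\mathbb P_u\big(\|\hat G(u,\cdot)-F(u,\cdot)\|_\infty>\theta\big)\le C\Big(\frac{|I|B^2\log(|\mathcal G|T^3)}{n\theta^2}+\frac\zeta\theta\Big),$$

*where $C$ is absolute.*

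*Proof.* For a pair $G,G'$, let $E_{G,G'}=\{u:\|G(u,\cdot)-G'(u,\cdot)\|_\infty>\theta/2\}$. Let $i(u)$ be the first index attaining this norm, and let $\epsilon(u)$ be the sign of $G-G'$ there. Let $X(G,G')$ be the sample average of

$$|I|\,\mathbf 1\{u_s\in E_{G,G'},\ i_s=i(u_s)\}\,\epsilon(u_s)\Big(Y_s-\tfrac12(G+G')(u_s,i_s)\Big).$$

Then $X(G,G')=-X(G',G)$. Choose $\hat G$ to minimize $\max_GX(G,\hat G)$.

Let $G^\circ$ attain $\zeta$, and write $q(G')=\mathbb P_u(E_{G^\circ,G'})$. A summand of $X(G^\circ,G')$ has mean at least $\theta q(G')/4-\zeta$. Its absolute value is at most $2|I|B$, and its second moment is at most $4|I|B^2q(G')$. Bernstein's inequality, a union bound and the arithmetic–geometric mean inequality give, with probability at least $1-T^{-3}$ and for all $G'$,

$$X(G^\circ,G')\ge\frac{\theta q(G')}8-\zeta-\varepsilon,\qquad\varepsilon=\frac{C'|I|B^2\log(|\mathcal G|T^3)}{n\theta}.$$

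By antisymmetry, $\max_GX(G,G^\circ)\le\zeta+\varepsilon$. The choice of $\hat G$ then gives $X(G^\circ,\hat G)\le\zeta+\varepsilon$, so $q(\hat G)\le16(\zeta+\varepsilon)/\theta$. Markov's inequality gives $\mathbb P_u(\|G^\circ-F\|_\infty>\theta/2)\le2\zeta/\theta$. Add the two bounds. ∎

### B.3 ELIMINATION

Both parts of Theorem 2 are trivial if $H>T$. Assume $H\le T$, so that $\beta\in[1/T,1]$. We work in the ideal model, on the event that every application of Theorem 1 and Lemma B.2 succeeds. There are $O(T)$ applications. Their failure probabilities and the passage to the ideal model contribute $O(1)$ to the regret.

**One phase.** Fix an epoch of $n$ blocks and put $\zeta_n=\beta(D/n)^{1/4}+1/T$. Condition on the record before phase $j$. The surviving sets and candidate classes are then fixed, and the new samples satisfy the hypotheses of Lemma B.2.

- For $F_1$, we have $|I|=m$, $B=1$ and $\log|\mathcal G|\lesssim D+K$. The approximation error is $\lesssim1/T$, by (4) with $\eta=0$.
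- For $F_2$, we have $|I|=K$, $B=m+1$ and $\log|\mathcal G|\lesssim K$. Each contrast has weights with $\sum_aw_ac_a=0$ and $\|w\|_1\le m+1$. By Lemma 2, Theorem 1 and rounding of $\mu$, the approximation error is $\lesssim\zeta_n$.

Call $u$ *bad in phase $j$* if $\max_{a\in\mathcal A_j(u)}|\hat f_j(u,a)-f(u,a)|>\Delta_j$. This requires one of the two estimates to exceed its tolerance at $u$. Hence

$$\Delta_j\,\mathbb P_u(u\text{ is bad in phase }j)\lesssim\frac H{n_j\Delta_j}+\zeta_n. \tag{5}$$

**Surviving arms.** Let $\operatorname{gap}_j(u)=\max_af(u,a)-\min_{a\in\mathcal A_j(u)}f(u,a)$. If $u$ is not bad before phase $j$, induction shows that an optimal arm survives and $\operatorname{gap}_j(u)\le8\Delta_j$. If $u$ is first bad in phase $i<j$, then $\mathcal A_j(u)\subset\mathcal A_i(u)$ gives $\operatorname{gap}_j(u)\le8\Delta_i$. By (5),

$$\mathbb E_u\operatorname{gap}_j(u)\lesssim\Delta_j+\sum_{i<j}\Big(\frac H{n_i\Delta_i}+\zeta_n\Big). \tag{6}$$

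**Part (a).** Charge regret one to each round of the first block of a phase. In any later round of the phase, $(u_t,z_t)$ in the actual process is within total variation $T^{-4}$ of being stationary and independent of the record before the phase. The action depends only on that record, $u_t$ and fresh randomness. By Lemma B.1, the expected regret in the round is at most the expected value of $\operatorname{gap}_j$ plus $2/T$.

An epoch has $O(\log T)$ phases, and $\sqrt{Hn}\le n_j\Delta_j\le2\sqrt{Hn}$. Summing (6), its regret is $\lesssim\sqrt{Hn}+n\zeta_n$. Summing over epochs and charging one per round for the arm features gives (2). For our choice of $\beta$, its first and last terms both equal $(KD)^{1/5}T^{3/5}$.

**Part (b).** Take $n=\lfloor T/C_*\rfloor$, where $C_*\lesssim1$ is large enough for the following procedure to fit into $T$ rounds. The claim is trivial if $n<H$.

Otherwise, compute arm features with $\beta=(K/n)^{1/4}$ and a shortlist from $n$ windows. Run phases with $n_j=n$. Stop on reaching the first $J$ with $\Delta_J\le\sqrt{H/n}$, and return the policy that plays the first arm of $\mathcal A_J(u)$. Here $\zeta_n=(KD)^{1/4}/\sqrt n+1/T\le2\sqrt{H/n}$. The claim follows from (6) and Lemma B.1, since the failure events have total probability $O(T^{-2})$. ∎

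### B.4 THE EXP4 BOUND

For any fixed table of rewards in $[0,1]$, Exp4 has expected regret $O(\sqrt{KT\log M})$ against the best of $M$ experts [Auer et al., 2002]. Draw all contexts and potential rewards in advance. Use the experts $\arg\max_ap_\omega(u_t)\cdot\mu'_a$ for $(\omega,\mu')\in\Theta\times\mathcal U$, acting arbitrarily before round $\tau$, together with the uniform expert. Then $\log M\lesssim D+K$. By (4) and Lemma B.1, one expert loses $\lesssim1/T$ per round against the benchmark from round $\tau$ onward. Hence $\mathcal R(T)\lesssim\sqrt{K(D+K)T}$. ∎

## C PROOFS OF THEOREMS 3 AND 4

### C.1 THE CONSTRUCTION

The states are $O,A_+,A_-,B_+,B_-$. For $w\in\{\pm1\}$, the transitions are:

| From | To |
|---|---|
| $O$ | $O$ with probability $3/4$; each of $A_+,A_-$ with probability $1/8$ |
| $A_w$ | $A_w$ with probability $3/4$; each of $B_w,O$ with probability $1/8$ |
| $B_w$ | $B_w$ with probability $7/8$; $O$ with probability $1/8$ |

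Every row gives $O$ probability at least $1/8$. The stationary distribution gives $O$ mass $1/3$ and each other state mass $1/6$. Lemma 1 gives $\lambda=1/2$.

Let $d=\lfloor D/\log2\rfloor-1$. Let $\chi_S$ range over the $N=2^d-1$ nonconstant parities $\{0,1\}^d\to\{\pm1\}$. For large $D_0$ we have $N\ge e^{D/2}$ and $T\ge25$. Fix $\alpha\le1/20$ and $\beta\le1/28$.

State $O$ emits a symbol $\bot$. States $A_w$ and $B_w$ both emit $x\in\{0,1\}^d$ with probability $2^{-d}(1+\alpha w\chi_S(x))$. Let $\mathcal Q$ contain all these distributions and the uniform distribution on $\{0,1\}^d$. Then $|\mathcal Q|=2N+2\le e^D$.

Rewards are Bernoulli. One *safe* arm always has mean $1/2$. The other arms are *risky*: they have mean $1/2$ in $A_\pm$ and mean zero elsewhere. The exception is a *special* risky arm $a$, whose mean in $A_w$ is $1/2+\beta w$. We use three kinds of environment, all with emissions in $\mathcal Q$:

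- $P_{S,a}$ is as described.
- $P_a$ has special arm $a$ and uniform emissions outside $O$.
- $P_0$ has no special arm and uniform emissions outside $O$.

A *stretch* is a maximal run of rounds outside $O$. Stretches have independent uniform signs $w$ and independent geometric lengths $\ell$ of mean eight. Round $t\ge2$ is an *opening* if $x_{t-1}=\bot\ne x_t$. This has probability $1/12$.

In any other round, the state lies outside $A_\pm$ with probability at least $1/7$, even given $x_t$ and the entire past. A risky arm then has mean at most $\frac67(\frac12+\beta)\le\frac12-\frac1{25}$. If $n_a$ counts the pulls of risky arm $a$ outside openings, the regret under $P_0$ satisfies

$$\mathcal R_0\ge\tfrac1{25}\sum_a\mathbb E_0n_a. \tag{7}$$

At an opening under $P_{S,a}$, the context is uniform and independent of the past. The special arm has conditional advantage $\alpha\beta\chi_S(x_t)$. The benchmark therefore gains $\alpha\beta/2$ on average.

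Continue the process beyond $T$, with the learner playing safe. Let $\mathcal H_{i-1}$ contain the learner's seed, the start time of stretch $i$, and all earlier observations and state letters ($O$, $A$ or $B$, without signs). Given $\mathcal H_{i-1}$, let $\pi_i(x)$ indicate that the learner plays $a$ at the opening of stretch $i$ on seeing $x$. Set $\pi_i=0$ if that stretch starts in round one. Write $\hat\pi_i(S)=2^{-d}\sum_x\pi_i(x)\chi_S(x)$. Since $(T-1)/24\ge T/25$,

$$\mathcal R_{S,a}\ge\alpha\beta\Big(\frac T{25}-\sum_{i\le T}\mathbb E_{S,a}\hat\pi_i(S)\Big). \tag{8}$$

### C.2 LIKELIHOOD RATIOS

We adapt the second-moment method for mixtures [Ingster and Suslina, 2003] to adaptive sampling. The likelihood ratio of $P_{S,a}$ to $P_a$ on $\mathcal H_i$ is $L_i^S=\prod_{j\le i}\Lambda_j^S$. For a stretch with contexts $x_1,\dots,x_\ell$,

$$\Lambda_i^S=\mathbb E_a\Big[\prod_{s\le\ell}(1+\alpha w\chi_S(x_s))\,\Big|\,\mathcal H_i\Big]=1+U^S+\bar w\,V^S.$$

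Here $\bar w=\mathbb E_a[w\mid\mathcal H_i]$. The terms $U^S$ and $V^S$ sum $\alpha^{|J|}\prod_{s\in J}\chi_S(x_s)$ over nonempty sets $J\subset[\ell]$ of even and odd size, respectively. Thus

$$|U^S|\le\alpha^2\ell^2(1+\alpha)^\ell,\qquad|V^S|\le\alpha\ell(1+\alpha)^\ell.$$

Under $P_a$, only pulls of $a$ in states $A_\pm$ carry information about $w$. After $k$ such pulls, its posterior mean has absolute value at most

$$\tanh\big(k\operatorname{artanh}(2\beta)\big)\le2\beta k. \tag{9}$$

Let $W(\ell)=\ell^4(21/20)^{2\ell}$ and $C_0=\mathbb E[\ell W(\ell)]$. This constant is finite because $\frac78(\frac{21}{20})^2<1$. Define

$$v_{i,a}=\mathbb E\big[W(\ell)\,\mathbf 1\{a\text{ is pulled in stretch }i\}\mid\mathcal H_{i-1}\big].$$

This is the same function of the history under $P_0$ and $P_a$. Indeed, the stretch can be coupled to have the same length, and the same observations until $a$ is first pulled. At most $\ell$ arms are pulled in a stretch, so $\sum_av_{i,a}\le C_0$.

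The preceding bounds give

$$\mathbb E_a[(\Lambda_i^S-1)^2\mid\mathcal H_{i-1}]\le2C_0\alpha^4+8\alpha^2\beta^2v_{i,a}. \tag{10}$$

Under $P_a$ and given $\ell$, the monomials indexed by $(S,J)$ are orthonormal. So the $U^S$ are mutually orthogonal, and so are the $V^S$. First bounding $|\bar w|$ by $2\beta\ell$, we obtain for any $\mathcal H_{i-1}$-measurable coefficients $y_S$ that

$$\mathbb E_a\Big[\Big(\sum_Sy_S(\Lambda_i^S-1)\Big)^2\,\Big|\,\mathcal H_{i-1}\Big]\le8C_0(\alpha^4+\alpha^2\beta^2)\sum_Sy_S^2. \tag{11}$$

Fix a budget $\bar v$, and let $\sigma$ be the largest $i\in\{0,\dots,T\}$ with $\sum_{j\le i}v_{j,a}\le\bar v$. The event $\{\sigma\ge i\}$ belongs to $\mathcal H_{i-1}$, so $\sigma$ is a stopping time. Suppose that

$$2C_0\alpha^4T+8\alpha^2\beta^2\bar v\le D/4. \tag{12}$$

By (10), the process

$$(L_i^S)^2\exp\Big(-2C_0\alpha^4i-8\alpha^2\beta^2\sum_{j\le i}v_{j,a}\Big)$$

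is a $P_a$-supermartingale. Consequently,

$$\mathbb E_a(L^S_{i\wedge\sigma})^2\le e^{D/4}\le\sqrt N. \tag{13}$$

Let $\bar P_a=N^{-1}\sum_SP_{S,a}$. Parseval's identity gives $\sum_S\hat\pi_i(S)^2\le1$. Change measure on $\{\sigma\ge i\}$ and apply Cauchy–Schwarz with (13). This gives

$$\frac1N\sum_S\mathbb E_{S,a}\hat\pi_i(S)\le N^{-1/4}+\bar P_a(\sigma<T).$$

By (8),

$$\max_S\mathcal R_{S,a}\ge\alpha\beta T\Big(\frac1{25}-N^{-1/4}-\bar P_a(\sigma<T)\Big). \tag{14}$$

We take $D_0$ large enough that $N^{-1/4}\le1/200$.

### C.3 PROOF OF THEOREM 3

Put $\alpha_0=(D/T)^{1/4}$ and $\alpha=c_1\alpha_0$, where $c_1$ is a sufficiently small absolute constant.

**The term $\sqrt{DT}$.** Take $\beta=\alpha$ and $\bar v=C_0T$. Then (12) holds and $\sigma=T$ always. By (14), some environment has regret at least $c_1^2\sqrt{DT}/50$.

**The second term.** Take

$$\beta=c_1\min\Big\{\Big(\frac K{\alpha_0T}\Big)^{1/5},\ \sqrt K\,\alpha_0\Big\},\qquad\bar v=\frac{1200\,C_0T}K.$$

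Since $K\le D\le\alpha_0T$, we have $\beta\le c_1$. Also $\alpha^2\beta^2T\le c_1^4KD$, so (12) holds. Moreover,

$$\frac K{\beta^4}\ge\alpha\beta T=c_1^2\min\big\{(KD)^{1/5}T^{3/5},\sqrt{KDT}\big\}.$$

If $\mathcal R_0\ge c_2K/\beta^4$, for a small absolute constant $c_2$ chosen below, we are done. Assume otherwise. There are at least $K/2$ risky arms. By (7) and Markov's inequality, one of them satisfies both

$$\mathbb E_0\sum_{i\le T}v_{i,a}\le\frac{6C_0T}K,\qquad\mathbb E_0n_a\le\frac{150c_2}{\beta^4}.$$

Fix this arm. We bound $\bar P_a(\sigma<T)$ in three steps.

*Step 1: under $P_0$.* Markov's inequality gives $P_0(\sigma<T)\le1/200$.

*Step 2: from $P_0$ to $P_a$.* Apply the KL chain rule, revealing each state letter before the reward. Only pulls of $a$ in $A_\pm$ contribute. By (9), the $j$-th such pull in a stretch has a conditional mean under $P_a$ that differs from $1/2$ by at most $\min\{\beta,2\beta^2(j-1)\}$. For $|\eta|\le1/4$,

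$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\eta)\big)\le4\eta^2.$$

A stretch with $k\ge1$ pulls of $a$ therefore contributes at most $16\beta^4(k-1)^3$.

At the second pull, the number of rounds left in the stretch, including the current one, has the law of $\ell$. That pull is not an opening, so it is counted in $n_a$. Hence, on $\mathcal H_T$,

$$\mathrm{KL}(P_0\|P_a)\le16\beta^4\,\mathbb E[\ell^3]\,\mathbb E_0n_a\le2400\,C_0c_2.$$

For small $c_2$, Pinsker's inequality bounds the total variation by $1/200$.

*Step 3: from $P_a$ to $\bar P_a$.* Their likelihood ratio on $\mathcal H_\sigma$ is $\bar L=N^{-1}\sum_SL_\sigma^S$. Sum the variances of its martingale increments, using (11) with $y_S=\mathbf 1\{\sigma\ge i\}L_{i-1}^S/N$ and then (13). This yields

$$\mathbb E_a(\bar L-1)^2\le8C_0T(\alpha^4+\alpha^2\beta^2)N^{-1/2}\le16C_0c_1^4D^2e^{-D/4}.$$

For large $D_0$, the total variation on $\mathcal H_\sigma$ is at most $1/200$.

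The event $\{\sigma<T\}$ belongs to $\mathcal H_\sigma$, so $\bar P_a(\sigma<T)\le3/200$. By (14), some environment has regret at least $\alpha\beta T/50$. The two lower bounds use the same class $\mathcal Q$, and their maximum is at least half their sum. This proves (a).

**Independent states.** For (b), keep only $A_+$ and $A_-$, and redraw the sign in every round. Treat each round as a stretch of length one and as an opening. Then $U^S=0$, so the terms in $\alpha^4$ disappear from (10)–(12). The observed histories under $P_a$ and $P_0$ have the same law, so Step 2 and the bound on $\mathbb E_0n_a$ are unnecessary.

Take $\alpha=1/20$, $\beta=c_1\min\{1,\sqrt{KD/T}\}$ and $\bar v=1200C_0T/K$. Steps 1 and 3 and inequality (14) apply as before. They give regret at least $\alpha\beta T/50$. ∎

### C.4 PROOF OF THEOREM 4

Use the five-state construction with $\alpha=c_1(D/T)^{1/4}$, $\beta=1/28$, and $a$ the only risky arm. The likelihood ratio of the contexts alone in one stretch is $1+U^S$. Over at most $T$ stretches, the ratio has second moment at most $\exp(C_0\alpha^4T)\le\sqrt N$.

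Given the earlier contexts and the seed, $\pi_i$ is either zero or the indicator of a halfspace in a fixed $d'$-dimensional feature map. These functions form a class of VC dimension at most $d'+1$. A class of VC dimension $v$ has an $\varepsilon$-cover of size at most $e(v+1)(2e/\varepsilon)^v$ in $L^1$ of any probability measure [Haussler, 1995]. Use the uniform measure and $\varepsilon=1/100$.

By Parseval's identity, each member of the cover has at most $10^4$ Fourier coefficients exceeding $1/100$. There is therefore a set $\Xi_i$, determined by the earlier contexts and the seed, such that $\hat\pi_i(S)\le1/50$ for all $S\notin\Xi_i$. Its size is at most $C_1^{d'}$ for an absolute constant $C_1$.

Changing measure on the contexts and applying Cauchy–Schwarz gives

$$\frac1N\sum_SP_{S,a}(S\in\Xi_i)\le N^{1/4}\Big(\frac{C_1^{d'}}N\Big)^{1/2}\le\frac1{100},$$

provided that $d'\le cD$ with $c$ small and that $D_0$ is large. Averaging (8) over $S$, some environment has regret at least

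$$\alpha\beta T\Big(\frac1{25}-\frac1{50}-\frac1{100}\Big)=\frac{c_1}{2800}\,D^{1/4}T^{3/4}.\qquad∎$$
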